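# On the oscillation of Greenberg-Pierskalla differentials along the unit of an M-space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g$ be a monotone, continuous, and quasiconcave functional on an M-space, strictly increasing along the unit $e$. We ask how much its normalized Greenberg-Pierskalla differentials at $x+te$ can oscillate as $t$ varies. If $x$ is perturbed by a Gaussian vector and distances are measured in the covariance seminorm, the expected number of moves larger than $\lambda$ over a bounded range of $t$ is $O(\lambda^{-2})$, uniformly in $g$. In $\mathbb R^n$, $n\ge2$, the $\psi$-variation is locally finite on almost every line $x+\mathbb Re$, for all such $g$, if and only if $\int_0^1\psi(\lambda)\lambda^{-3}d\lambda<\infty$. For functionals whose Clarke-Rockafellar differentials never contain $0$, the exact condition becomes $\int_0^1\psi(\lambda)^2\lambda^{-5}d\lambda<\infty$. In particular, the $p$-variation is locally finite on almost every such line when $p>2$. The quadratic variation need not be, even if $g$ is $C^1$ with nonvanishing gradient.

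## 1 Introduction

The gradient of a concave function on $\mathbb R^n$ has locally bounded variation (see [10, ch. 6]). For a quasiconcave function, convexity of the upper level sets controls how the normal turns along one level set, but it puts no evident restriction on how the normal turns across level sets. Our purpose is to show that there is such a restriction and to find its exact strength.

We work in the setting of Cerreia-Vioglio, Maccheroni, and Marinacci [7]. They prove that, for a monotone, continuous, and quasiconcave $g$ on an M-space, the set $\partial^N_{GP}g(x)$ of normalized Greenberg-Pierskalla differentials is the closure of the set of normalized Clarke-Rockafellar differentials, provided $\partial_{CR}g(x)$ is nonempty and

$$0\notin\partial_{CR}g(x).\tag{1}$$

In decision theory, $x$ is an act written in utility units, and the elements of $\partial^N_{GP}g(x)$ are the beliefs that support it (see [19] and [11]). We call them *local priors*. Passing from $x$ to $x+te$ adds a sure amount, so the dependence of local priors on $t$ is a wealth effect (cf. [8]). Two questions arise. How erratic can this effect be? And does (1), a property of the utility function, restrict the motion of the local priors, which depend only on the preference?

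We answer both for functionals that are defined on the whole space and strictly increasing along $e$. At a single act, any continuous motion is possible (Remark 1). At a typical act, local priors obey the same kind of jump inequality as martingales. Theorem 1 bounds the expected number of moves larger than $\lambda$, at a Gaussian perturbation $x+Z$ and for $t$ in an interval $T$, by a universal constant times

$$\lambda^{-2}\left(|T|\,\mathbb E\|Z\|+\mathbb E\|Z\|^2\right).$$

This holds in any M-space, with distances measured in the covariance seminorm of $Z$.

Theorem 2 gives two integral tests for finiteness of the $\psi$-variation, one without (1) and one with it. Theorem 3 shows that both are exact, already with two states. For the gauges that equal $\lambda^2/\log^b(1/\lambda)$ near zero, the condition is $b>1$ in general and $b>1/2$ under (1). As a corollary, we obtain a convex preference on $\mathbb R^2$ with $C^1$ indifference curves for which every continuous utility violates (1) somewhere on every line $x+\mathbb Re$.

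The closest earlier results known to us fall into three groups.

1. For quasiconvex functions, Borde and Crouzeix [4] study the continuity of normal cones, Rabier [18] almost everywhere differentiability, and De Pascale and Pegon [9] which operators arise as normal cones. We know of no bound on the oscillation of these cones across level sets.

2. If the level curves of a planar function are graphs with uniformly bounded second derivatives, their slope solves Burgers' equation with a bounded source. Such solutions are $1/2$-Hölder, and so have locally finite quadratic variation; see Caravenna, Marconi, and Pinamonti [6] and the references therein. For rougher sources, there are averaged estimates of Besov type [12]. We assume no bound on curvature and allow the partition to depend on the line. By Theorem 3, finiteness of the quadratic variation is then lost.

3. For martingales, the $p$-variation bound is due to Lépingle [15], and the jump inequality to Pisier and Xu [17] and Bourgain [5]. They are the model for our statements, although we do not use them. Brownian paths have finite variation for the gauge $\lambda^2/\log\log(1/\lambda)$ (Taylor [21]). Theorem 3 shows that local priors can be rougher.

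Our proofs borrow Doob's idea of counting crossings, the Gaussian rotation argument of Maurey and Pisier (see [16]), and the size-biasing device used for multiplicative cascades [14].

## 2 Mathematical preliminaries

### 2.1 Basic notions

As in [7], an M-space is an Archimedean Riesz space $X$ with unit $e$, normed by $\|x\|=\inf\{t\ge0:-te\le x\le te\}$. It need not be complete. The set $\Delta=\{\xi\in X_+^*:\langle\xi,e\rangle=1\}$ is endowed with the weak* topology, in which it is compact. In $\mathbb R^n$ we take $e=(1,\dots,1)$.

We call $g:X\to\mathbb R$ *admissible* if it is monotone, continuous, quasiconcave, and such that $g(x+te)>g(x)$ for all $x\in X$ and $t>0$. Its local priors at $x$ (see [13] and [7]) form the set

$$\partial^N_{GP}g(x)=\{\xi\in\Delta:\ \langle\xi,y\rangle\le\langle\xi,x\rangle\implies g(y)\le g(x)\}.$$

For $w\in X$ and $\ell\in g(X)$, there is a unique number $\tau(w,\ell)$ such that $g(w+\tau(w,\ell)e)=\ell$. The function $\tau$ is $1$-Lipschitz in $w$, by monotonicity, and it is continuous and strictly increasing in $\ell$.

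Conversely, let $\tau:X\times\mathbb R\to\mathbb R$ be convex and nonincreasing in $w$, an increasing homeomorphism of $\mathbb R$ in $\ell$, and such that $\tau(w+te,\ell)=\tau(w,\ell)-t$. Then the equation $\tau(w,g(w))=0$ defines an admissible $g$.

**Lemma 1** *Let $g$ be admissible. An element $\xi\in\Delta$ is a local prior at $w+\tau(w,\ell)e$ if and only if*

$$\tau(y,\ell)+\langle\xi,y\rangle\ge\tau(w,\ell)+\langle\xi,w\rangle\qquad\forall y\in X.\tag{2}$$

**Proof.** For $\varepsilon>0$ we have $g(y+(\tau(y,\ell)+\varepsilon)e)>\ell$. If $\xi$ is a local prior, this gives (2) up to $\varepsilon$. Conversely, if (2) holds and $\langle\xi,y\rangle\le\langle\xi,w\rangle+\tau(w,\ell)$, then $\tau(y,\ell)\ge0$, that is, $g(y)\le\ell$. ■

### 2.2 Nonsmooth differentials

Following Rockafellar [20], for continuous $g$ put

$$g^\uparrow(x;y)=\sup_{r>0}\ \limsup_{x'\to x,\ t\downarrow0}\ \inf_{\|y'-y\|<r}\frac{g(x'+ty')-g(x')}{t},\qquad g^\circ(x;y)=\limsup_{x'\to x,\ t\downarrow0}\frac{g(x'+ty)-g(x')}{t},$$

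and $\partial_{CR}g(x)=\{\xi\in X^*:\langle\xi,\cdot\rangle\le g^\uparrow(x;\cdot)\}$. By [7, Proposition 3], each nonzero element of $\partial_{CR}g(x)$ is a positive multiple of a local prior when $g$ is admissible. Our upper bounds thus apply to normalized Clarke-Rockafellar differentials too.

Let $U$ be the set of points at which (1) holds. The next lemma is a variant of [7, Lemma 5].

**Lemma 2** *Let $g$ be admissible. The set $U$ is open. For each compact $H\subseteq U$ there is $\kappa>0$ such that $g(w+te)-g(w)\ge\kappa t$ whenever $w+[0,t]e\subseteq H$.*

**Proof.** A point $x$ is in $U$ if and only if $g^\uparrow(x;y)<0$ for some $y$. Taking $r=1$ and using monotonicity, we get $g^\uparrow(x;y)\ge(\|y\|+1)g^\circ(x;-e)$. Since also $g^\uparrow\le g^\circ$, we have $U=\{x:g^\circ(x;-e)<0\}$.

The function $g^\circ(\cdot;-e)$ is upper semicontinuous. Hence $U$ is open and $g^\circ(\cdot;-e)<-\kappa$ on $H$ for some $\kappa>0$. Along a segment as in the statement, the lower left Dini derivative of the continuous function $t\mapsto g(w+te)$ exceeds $\kappa$. The inequality follows. ■

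### 2.3 Jumps and variation

Throughout, $Z$ is a centered Gaussian random element of $X$ with Radon law. We use two standard facts (see [2]). First, $\mathbb E\|Z\|^2<\infty$. Second, if $Z'$ is an independent copy of $Z$, then for each $\theta$ the pair

$$Z_\theta=Z\cos\theta+Z'\sin\theta,\qquad Z'_\theta=-Z\sin\theta+Z'\cos\theta$$

has the law of $(Z,Z')$.

Distances between priors are measured by the seminorm $|\xi|_Z=(\mathbb E\langle\xi,Z\rangle^2)^{1/2}$. For Brownian motion in $C[0,1]$, this gives the $L^2$ distance between distribution functions. In statements about $\mathbb R^n$ we take $Z$ standard, so that the distance is Euclidean and the null sets are those of Lebesgue measure.

Let $T$ be a compact interval of length $|T|$. A *path* at $w$ over $T$ is a finite sequence $\xi_i\in\partial^N_{GP}g(w+t_ie)$, where $t_0<\dots<t_m$ belong to $T$. A *gauge* is a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Taking suprema over all paths, define

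$$N_\lambda(w,T)=\sup\#\{i:|\xi_i-\xi_{i-1}|_Z>\lambda\},\qquad V_\psi(w,T)=\sup\sum_i\psi(|\xi_i-\xi_{i-1}|_Z).$$

For $v\in X$, define $N^v_\lambda(w,T)$ in the same way, with $|\langle\cdot,v\rangle|$ in place of $|\cdot|_Z$. If $2^{1-k_0}$ exceeds the diameter of $\Delta$, then

$$V_\psi(w,T)\le\sum_{k\ge k_0}\psi(2^{1-k})\,N_{2^{-k}}(w,T).\tag{3}$$

For $r=1,2$, put

$$I_r(\psi)=\int_0^1\left(\frac{\psi(\lambda)}{\lambda^2}\right)^r\frac{d\lambda}{\lambda}.$$

Since $\psi$ is monotone, $I_r(\psi)<\infty$ if and only if $(4^k\psi(2^{-k}))_{k\ge0}\in\ell^r$, and also if and only if $(16^k\psi(4^{-k}))_{k\ge0}\in\ell^r$.

**Lemma 3** *Let $g$ be admissible. The maps $w\mapsto N_\lambda(w,T)$ and $(w,v)\mapsto N^v_\lambda(w,T)$ are Borel. If $K'$ is a Borel set with $\mathbb P(Z\in K')\ge9/10$, then*

$$N_{2\lambda}(w,T)\le2\,\mathbb E\left[1_{K'}(Z')N^{Z'}_\lambda(w,T)\right]\qquad\forall w\in X.$$

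The proof is in the Appendix.

## 3 Results

Both upper bounds come from a deterministic estimate along arcs of ellipses.

**Proposition 1** *Let $g$ be admissible, $T=[t_-,t_+]$, and $\delta\in(0,1]$. Let $c(\theta)=x+v\cos\theta+v'\sin\theta$, where $\|c(\theta)-x\|\le M$ for all real $\theta$. Put*

$$A_\lambda=\lambda^2\int_0^\delta N_\lambda^{c'(\theta)}(c(\theta),T)\,d\theta.$$

1. *For all $\lambda>0$, we have $A_\lambda\le128M(|T|+4M)$.*

2. *Suppose a compact set $H\subseteq U$ contains $c(\theta)+te$ for all $\theta\in[0,\delta]$ and $t\in[t_--2M\delta,t_++2M\delta]$. If $\kappa$ is as in Lemma 2, then*

$$\Big(\sum_{k\in\mathbb Z}A_{2^{-k}}^2\Big)^{1/2}\le\frac{128M}{\kappa}\left(\max_Hg-\min_Hg\right).$$

**Proof.** Note that $\|c'\|$ and $\|c''\|$ are at most $M$. Put $\ell_\pm=g(c(0)+(t_\pm\pm M\delta)e)$ and $L=[\ell_-,\ell_+]$. For $\theta\in[0,\delta]$ we have $\|c(\theta)-c(0)\|\le M\delta$. Hence $g(c(\theta)+te)\in L$ for all $t\in T$, and

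$$t_--2M\delta\le\tau(c(\theta),\ell)\le t_++2M\delta\qquad\forall\ell\in L.\tag{4}$$

For $p\in\mathbb R$ and $\ell\in L$, define

$$u(p,\ell)=\min_{0\le\theta\le\delta}\left\{\tau(c(\theta),\ell)+\tfrac M2\theta^2-p\theta\right\}.\tag{5}$$

The function $u$ is continuous, concave in $p$, and nondecreasing in $\ell$. The minimizers are nondecreasing in $p$, and for almost every $p$ the minimizer is $-\partial_pu(p,\ell)$.

Let $\theta\in[0,\delta]$, let $\xi$ be a local prior at $c(\theta)+te$ with $t\in T$, and let $\ell=g(c(\theta)+te)$. By (2) and Taylor's formula,

$$\tau(c(\phi),\ell)\ge\tau(c(\theta),\ell)-\langle\xi,c'(\theta)\rangle(\phi-\theta)-\tfrac M2(\phi-\theta)^2\qquad\forall\phi.$$

Thus $\theta$ is a minimizer in (5) for

$$p=M\theta-\langle\xi,c'(\theta)\rangle\in[-2M,2M].\tag{6}$$

Let $\mathcal J_\lambda$ be the family of intervals $[j\lambda/2,(j+1)\lambda/2]$, $j\in\mathbb Z$, contained in $[-2M,2M]$. For $J\in\mathcal J_\lambda$, let $h_J$ equal $1$ on the left half of $J$, $-1$ on the right half, and $0$ elsewhere. Define

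$$\Gamma_J(\ell)=\frac{16}{\lambda^2}\int h_J(p)\,u(p,\ell)\,dp.$$

Integration by parts shows that $\Gamma_J(\ell)$ is the average of $-\partial_pu(\cdot,\ell)$ under the symmetric triangular probability density on $J$. Therefore $\Gamma_J(\ell)\ge\theta$ if the number in (6) is at most $\min J$, and $\Gamma_J(\ell)\le\theta$ if it is at least $\max J$.

Now fix $\theta$ and a path at $c(\theta)$ over $T$. Its levels $\ell_i=g(c(\theta)+t_ie)$ are strictly increasing. If $|\langle\xi_i-\xi_{i-1},c'(\theta)\rangle|>\lambda$, some $J\in\mathcal J_\lambda$ lies between the two corresponding numbers (6). By continuity, $\Gamma_J$ takes the value $\theta$ in $[\ell_{i-1},\ell_i]$. Each level belongs to at most two of these intervals, so

$$N_\lambda^{c'(\theta)}(c(\theta),T)\le2\sum_{J\in\mathcal J_\lambda}\#\{\ell\in L:\Gamma_J(\ell)=\theta\}.$$

By Banach's indicatrix theorem [1], the integral of the number of preimages under a continuous function on an interval equals its total variation. Hence

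$$A_\lambda\le32\sum_{J\in\mathcal J_\lambda}\operatorname{Var}_{\ell\in L}\int h_J(p)\,u(p,\ell)\,dp.\tag{7}$$

1. By (4), the nondecreasing function $u(p,\cdot)$ has variation at most $|T|+4M$. The lengths of the intervals $J$ add up to at most $4M$. The statement follows from (7).

2. By (4) and Lemma 2, each $\tau(c(\theta),\cdot)$ is $1/\kappa$-Lipschitz on $L$. So is each $u(p,\cdot)$, and therefore $0\le\partial_\ell u\le1/\kappa$ almost everywhere. By (7) and the Cauchy-Schwarz inequality,

$$A_\lambda\le32\sqrt{4M}\int_L\Big(\sum_{J\in\mathcal J_\lambda}\frac1{|J|}\Big(\int h_J\,\partial_\ell u\,dp\Big)^2\Big)^{1/2}d\ell.$$

As $\lambda$ ranges over the powers of $2$, the functions $|J|^{-1/2}h_J$ are distinct Haar functions, and so they are orthonormal in $L^2[-2M,2M]$. By the inequalities of Minkowski and Bessel, the $\ell^2$ norm of $(A_{2^{-k}})_k$ is at most $32\cdot4M\,|L|/\kappa$. Since $\ell_\pm\in g(H)$, the statement follows. ■

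**Theorem 1** *Let $g$ be an admissible functional on an M-space $X$. For all $x\in X$, all compact intervals $T$, and all $\lambda>0$,*

$$\mathbb E\,N_\lambda(x+Z,T)\le\frac{2^{11}}{\lambda^2}\left(|T|\,\mathbb E\|Z\|+8\,\mathbb E\|Z\|^2\right).$$

**Proof.** By Lemma 3 with $K'=X$ and rotation invariance,

$$\mathbb EN_\lambda(x+Z,T)\le2\,\mathbb EN^{Z'}_{\lambda/2}(x+Z,T)=2\,\mathbb E\int_0^1N_{\lambda/2}^{Z'_\theta}(x+Z_\theta,T)\,d\theta.$$

Apply point 1 of Proposition 1 to $c(\theta)=x+Z_\theta$, with $\delta=1$ and $M=\|Z\|+\|Z'\|$. The right side is at most $2^{10}\lambda^{-2}\,\mathbb E[M(|T|+4M)]$. Finally, $\mathbb EM=2\mathbb E\|Z\|$ and $\mathbb EM^2\le4\mathbb E\|Z\|^2$. ■

**Theorem 2** *Let $g$ be an admissible functional on an M-space $X$, let $x\in X$, and let $\psi$ be a gauge.*

1. *If $I_1(\psi)<\infty$, then almost surely $V_\psi(x+Z,T)<\infty$ for all compact intervals $T$.*

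2. *If $I_2(\psi)<\infty$, then almost surely $V_\psi(x+Z,T)<\infty$ for all compact intervals $T$ such that $0\notin\partial_{CR}g(x+Z+te)$ for each $t\in T$.*

**Proof.** Since $U$ is open, in both cases it is enough to consider a fixed $T=[t_-,t_+]$ with rational endpoints.

1. By Theorem 1, the right side of (3) at $w=x+Z$ has finite expectation.

2. The set $O=\{z:x+z+Te\subseteq U\}$ is open. Since the law of $Z$ is Radon, it suffices to prove almost sure finiteness on $\{Z\in K\}$ for each compact $K\subseteq O$. Choose a compact $K'$ with $\mathbb P(Z\in K')\ge9/10$, and let $M=\max_K\|\cdot\|+\max_{K'}\|\cdot\|$. For small $\delta>0$, the compact set

$$H=\{x+z\cos\phi+z'\sin\phi+te:\ z\in K,\ z'\in K',\ |\phi|\le\delta,\ t_--2M\delta\le t\le t_++2M\delta\}$$

is contained in $U$. Consider the random sequence

$$R_k=4^{-k}\int_0^\delta1_{K\times K'}(Z_\theta,Z'_\theta)\,N_{2^{-k}}^{Z'_\theta}(x+Z_\theta,T)\,d\theta.$$

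If $(Z_\theta,Z'_\theta)\in K\times K'$ for some $\theta\in[0,\delta]$, the identity $Z_\phi=Z_\theta\cos(\phi-\theta)+Z'_\theta\sin(\phi-\theta)$ shows that point 2 of Proposition 1 applies to the arc $x+Z_\phi$. Otherwise all $R_k$ vanish. Thus the $\ell^2$ norm of $(R_k)$ is bounded by a constant, and so $(\mathbb ER_k)\in\ell^2$.

By Lemma 3 and rotation invariance,

$$4^{-k}\,\mathbb E\left[1_K(Z)N_{2^{-k}}(x+Z,T)\right]\le\frac8\delta\,\mathbb ER_{k+1}.$$

Since $(4^k\psi(2^{1-k}))_{k\ge k_0}\in\ell^2$, the right side of (3) is integrable on $\{Z\in K\}$ by the Cauchy-Schwarz inequality. ■

Neither integral condition can be weakened.

**Theorem 3** *Let $\psi$ be a gauge. For $x\in\mathbb R^2$, put $T_x=[-1-x_1,1-x_1]$.*

1. *If $I_1(\psi)=\infty$, there is an admissible $g$ on $\mathbb R^2$, with $C^1$ level curves and a unique local prior that depends continuously on the point, such that $V_\psi(x,T_x)=\infty$ for almost every $x$.*

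2. *If $I_2(\psi)=\infty$, there is such a $g$ which is moreover $C^1$, with strictly positive partial derivatives.*

The construction is in the Appendix.

**Corollary 1** *Let $n\ge2$ and let $\psi$ be a gauge. Say that an admissible $g$ on $\mathbb R^n$ has property $(V_\psi)$ if, for almost every $x$, $V_\psi(x,T)<\infty$ for all compact intervals $T$. Every admissible $g$ has property $(V_\psi)$ if and only if $I_1(\psi)<\infty$. Moreover, the following conditions are equivalent:*

*(i) $I_2(\psi)<\infty$;*

*(ii) every admissible $g$ that satisfies (1) at all points has property $(V_\psi)$;*

*(iii) every admissible $C^1$ function with nonvanishing gradient has property $(V_\psi)$.*

**Proof.** Theorem 2 gives the sufficiency of $I_1(\psi)<\infty$ and shows that (i) implies (ii). Since $\partial_{CR}g(x)=\{\nabla g(x)\}$ for $C^1$ functions, (ii) implies (iii). For the remaining implications, regard the functions of Theorem 3 as functions of the first two coordinates of $\mathbb R^n$. ■

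**Corollary 2** *There is an admissible $g$ on $\mathbb R^2$, with $C^1$ level curves, such that the following holds. If a continuous $\tilde g$ represents the same preference as $g$, then every line $x+\mathbb Re$ contains a point $y$ with $0\in\partial_{CR}\tilde g(y)$.*

**Proof.** The gauge $\psi(\lambda)=\lambda^2/\log(2+1/\lambda)$ has $I_1(\psi)=\infty$ and $I_2(\psi)<\infty$. Take $g$ from point 1 of Theorem 3. The function $\tilde g$ is admissible and has the same local priors. By point 2 of Theorem 2, for almost every $s$ the segment $\{(y,y+s):|y|\le1\}$ meets the set where $0\in\partial_{CR}\tilde g$. This set is closed by Lemma 2. By compactness, the segment meets it for every $s$. ■

A related obstruction to reparametrization, located near the minimizers of a convex function, was found by Bolte, Daniilidis, Ley, and Mazet [3].

**Remark 1** The exceptional null sets cannot be removed. Given any weak* continuous $\pi:\mathbb R\to\Delta$, let

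$$\tau(w,\ell)=\sup_{s\le\ell}\left\{\frac{s+\ell}2-\langle\pi(s),w\rangle\right\}.$$

This defines an admissible $g$ with $g(te)=t$. By Lemma 1, $\pi(t)\in\partial^N_{GP}g(te)$ for all $t$.

**Remark 2** In $\mathbb R^n$, $n\ge2$, Theorem 1 gives a bound of order $\lambda^{-2}|T|\sqrt{\log n}$ when $|T|\ge\sqrt{\log n}$. This dependence on $n$ is attained. Let $n$ be even and $\varepsilon=(\log n)^{-1/2}$. Let $\mu_1(w)$ and $\mu_2(w)$ be the minima of $w$ over the two halves of the coordinates, and put

$$\tau(w,\ell)=\ell+\max\{\varepsilon\sin(\ell/(2\varepsilon))-\mu_1(w),\,-\mu_2(w)\}.$$

By the Gumbel limit law for Gaussian extremes, the event $|\mu_1(Z)-\mu_2(Z)|<\varepsilon$ has probability bounded away from zero. On this event, Lemma 1 shows that at successive extrema of the sine, Dirac masses in the two halves are alternately local priors. These extrema are at most $3\pi\varepsilon$ apart in $t$. Hence, for large $n$, $\mathbb EN_1(Z,T)$ is at least a constant times $|T|\sqrt{\log n}$.

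## 4 Appendix

**Proof of Lemma 3.** The graph of $\partial^N_{GP}g$ is closed in $X\times\Delta$. Indeed, let $(w_\alpha,\xi_\alpha)\to(w,\xi)$ be a net in the graph, and let $g(y)>g(w)$. For some $\varepsilon>0$, eventually $g(y-\varepsilon e)>g(w_\alpha)$, and so $\langle\xi_\alpha,y-w_\alpha\rangle>\varepsilon$. Hence $\langle\xi,y-w\rangle>0$.

The function $|\xi-\xi'|_Z$ is continuous on $\Delta\times\Delta$. This is because weak* convergence in $\Delta$ is uniform on compact subsets of $X$, the law of $Z$ is tight, and $\mathbb E\|Z\|^2<\infty$. The function $\langle\xi-\xi',v\rangle$ is continuous on $\Delta\times\Delta\times X$.

Fix $r\in\mathbb N$, the length of a path, and $j$ of its steps. Require that $t_i-t_{i-1}\ge1/r$ for all $i$ and that the chosen steps have size at least $\lambda+1/r$. These conditions define a closed set, and its projection along the compact factors $T$ and $\Delta$ is closed. Thus $\{N_\lambda\ge j\}$ is an $F_\sigma$ set. The same argument applies to $N^v_\lambda$.

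Finally, if $|\xi_i-\xi_{i-1}|_Z>2\lambda$, then $|\langle\xi_i-\xi_{i-1},Z'\rangle|>\lambda$ with probability greater than $0.6$. With probability at least $1/2$, this happens and $Z'\in K'$. Sum over $i$ and take the supremum over paths. ■

The rest of the Appendix proves Theorem 3. We start from level curves with one corner and repeatedly replace each corner by three, with angles that oscillate rapidly as the level changes.

**Polygonal families.** A *polygonal family* is a continuous $f:\mathbb R^2\to\mathbb R$ with $f(y,\ell+1)=f(y,\ell)+1$, together with a finite set of *corners* in $(-1,1)$, such that:

- $f(\cdot,\ell)$ is affine on each interval determined by the corners, with slope $-3$ on the first and $-2$ on the last;
- at each corner $v$, the function $f(v,\cdot)$ is $C^\infty$, and $m_v(\ell)=\partial_\ell f(v,\ell)>0$;
- at each corner $v$, the slope of $f(\cdot,\ell)$ jumps by an amount $a_v(\ell)>0$, called the *angle*.

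The functions $m_v$ and $a_v$ are smooth and $1$-periodic. In the variable $y$, the function $\partial_\ell f$ is affine between corners and constant on the two outer intervals.

Let $\ell(y,s)$ be the solution of $f(y,\ell)=s$. For a $1$-periodic function $\phi$ of $\ell$, write $[\phi]_v(s)=\phi(\ell(v,s))$, and put $\alpha_v=[a_v]_v$. Away from corners, let $\sigma(y,s)=\partial_yf(y,\ell(y,s))$. For a compact $E\subseteq(-1,1)$ that contains no corner, define

$$\Psi(f,E,s)=\sup\sum_i\psi\left(\tfrac17|\sigma(y_i,s)-\sigma(y_{i-1},s)|\right),$$

where the supremum is over finite increasing sequences in the interior of $E$. Changes of $f$ outside $E\times\mathbb R$ do not affect this quantity.

**Splitting a corner.** Let $\gamma(u)=\frac13+\frac1{30}\sin u$. Given a corner $v$ and a smooth $1$-periodic $\beta:\mathbb R\to[0,1]$, let $\vartheta(\ell)=\int_0^\ell\beta m_v/a_v$ and

$$f^\varepsilon(y,\ell)=f(y,\ell)+a_v(\ell)\,\gamma(\vartheta(\ell)/\varepsilon)\,(\varepsilon-|y-v|)_+.$$

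We only use values of $\varepsilon$ for which $\vartheta(1)/\varepsilon\in2\pi\mathbb Z$, so that periodicity is preserved. There are arbitrarily small such values. All terms $O(\varepsilon)$ below are uniform in $\ell$ and $s$, with constants that depend on $f$ and $\beta$.

Write $u=\vartheta(\ell)/\varepsilon$. For $|y-v|\le\varepsilon$ we have

$$\partial_\ell f^\varepsilon(y,\ell)=m_v\left(1+\beta\gamma'(u)\left(1-\frac{|y-v|}\varepsilon\right)\right)+O(\varepsilon).\tag{8}$$

For small $\varepsilon$, $f^\varepsilon$ is therefore polygonal. The corner $v$ is replaced by three *children* $vi$, located at $v+i\varepsilon$ for $i\in\{-1,0,1\}$, with

$$a_{vi}=a_vr_i,\qquad m_{vi}=m_vw_i+O(\varepsilon),\tag{9}$$

where

$$r_{\pm1}=\gamma(u),\quad r_0=1-2\gamma(u),\qquad w_{\pm1}=1,\quad w_0=1+\beta\gamma'(u).$$

Note that $1/4\le r_i\le2/5$. The middle child counts as a new corner, and $[\cdot]_{vi}$ is computed from $f^\varepsilon$. The data of all other corners are unchanged. Since $f^\varepsilon(y,\ell)=f(v,\ell)+O(\varepsilon)$ for $|y-v|\le\varepsilon$, the level function of $f^\varepsilon$ satisfies

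$$\ell^\varepsilon(y,s)=\ell(v,s)+O(\varepsilon)\qquad\text{for }|y-v|\le\varepsilon.\tag{10}$$

**Lemma 4** *Suppose $\beta\ge40a_v$, and let $J_v=[v+\varepsilon/4,v+3\varepsilon/4]$.*

1. *For small $\varepsilon$, we have $\alpha_{vi}\le\alpha_v/2$ and*

$$\Psi(f^\varepsilon,J_v,s)\ge\frac{[\beta]_v(s)}{4\alpha_v(s)}\,\psi\left(\frac{\alpha_v(s)}{112}\right)\qquad\forall s.$$

2. *Let $\Phi(\ell,u)$ be continuous, $1$-periodic in $\ell$, and $2\pi$-periodic in $u$. As $\varepsilon\to0$,*

$$[\Phi(\cdot,\vartheta/\varepsilon)]_{vi}\ \to\ \Big[\frac1{2\pi}\int_0^{2\pi}w_i\,\Phi(\cdot,u)\,du\Big]_v\qquad\text{weakly in }L^2(0,1).$$

**Proof.** 1. The first inequality follows from (9) and (10). Fix $s$, and abbreviate $\alpha=\alpha_v(s)$ and $\hat\beta=[\beta]_v(s)$. On $J_v$, by (8),

$$\partial_y\ell^\varepsilon=-\frac{\partial_yf^\varepsilon}{\partial_\ell f^\varepsilon}\ge\frac{2}{\frac{31}{30}m_v+O(\varepsilon)}.$$

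By (10), for small $\varepsilon$ the phase $u(y)=\vartheta(\ell^\varepsilon(y,s))/\varepsilon$ thus increases by at least $0.95\hat\beta/\alpha$ across $J_v$. In the interior of $J_v$, it passes from one extremum of the sine to the next at least

$$\frac{0.95\hat\beta}{\pi\alpha}-2\ge\frac{\hat\beta}{4\alpha}$$

times. Again by (10), the slope $\partial_yf^\varepsilon(y,\ell^\varepsilon(y,s))$ differs from a constant by $-\alpha\gamma(u(y))+O(\varepsilon)$. At each passage it changes by $\alpha/15+O(\varepsilon)$ in absolute value, which is at least $\alpha/16$ for small $\varepsilon$. This proves the bound.

2. The functions are uniformly bounded, so it is enough to test against a continuous $1$-periodic $\phi$. Substituting $s=f^\varepsilon(v+i\varepsilon,\ell)$ and using (9), we get

$$\int_0^1\phi\,[\Phi(\cdot,\vartheta/\varepsilon)]_{vi}\,ds=\int_0^1\phi(f(v,\ell))\,m_v(\ell)\,(w_i\Phi)(\ell,\vartheta(\ell)/\varepsilon)\,d\ell+o(1).$$

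Since $\vartheta'>0$, in the limit the rapidly oscillating variable is replaced by its average over a period. The substitution $s=f(v,\ell)$ gives the statement. ■

A *round* consists in splitting each current corner once, with pairwise disjoint intervals $[v-\varepsilon,v+\varepsilon]\subseteq(-1,1)$. Each split has its own $\beta$ and $\varepsilon$.

**Lemma 5** *Suppose that $I_1(\psi)=\infty$ (case 1) or $I_2(\psi)=\infty$ (case 2). Let $f$ be polygonal, let $E\subseteq(-1,1)$ be a compact set that contains no corner, and let $\delta\in(0,1)$. There are a polygonal $\tilde f$, obtained from $f$ by a finite positive number of rounds, and a compact set $\tilde E$ that contains none of its corners, with $E\subseteq\tilde E\subseteq(-1,1)$, such that:*

1. *$\tilde f=f$ on $E\times\mathbb R$ and $|\tilde f-f|\le\delta$;*
2. *$\Psi(\tilde f,\tilde E,s)\ge1/\delta$ for all $s\in[0,1]$ outside a set of measure at most $\delta$;*
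3. *in case 2, $|\partial_\ell\tilde f-\partial_\ell f|\le\delta$.*

**Proof.** Put $\omega_k=16^k\psi(4^{-k-6})$ for $k\ge1$. In case 1 we have $\omega\notin\ell^1$, and we set $\eta_k=1/3$. In case 2 we have $\omega\notin\ell^2$, and the uniform boundedness principle gives $\eta\in\ell^2$ with $0\le\eta_k\le1/3$ and $\sum\eta_k\omega_k=\infty$. This series thus diverges in both cases.

Choose smooth functions $\zeta_k$ with values in $[0,1]$, equal to $1$ on $[4^{-k-1},4^{-k}]$ and supported in $(4^{-k-2},4^{-k+1})$. At most three of them are nonzero at any point.

In case 1, let $\chi\equiv1$. In case 2, fix $\rho\in(0,1/6)$ with $6\rho(1+\max\partial_\ell f)<\delta/2$. Let $\chi$ be smooth with values in $[0,1]$, such that $\chi(q)=1$ for $|q-1|\le\rho$ and $\chi(q)=0$ for $|q-1|\ge2\rho$. On the state space $(0,1]\times(0,\infty)$, define

$$\beta(a,q)=\frac12\Big(\sqrt a+\chi(q)\sum_k\eta_k\zeta_k(a)\Big)\in(0,1].$$

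*Step 1: a Markov chain.* From the state $(a,q)$, draw $(i,u)\in\{-1,0,1\}\times[0,2\pi]$ with density $r_iw_i/(2\pi)$, where $w_i$ is computed with $\beta(a,q)$, and move to $(ar_i,q/w_i)$. This is a probability density, because $\sum_ir_iw_i=1+\beta(1-2\gamma)\gamma'$ has mean one. Let $P$ be the transition operator; it preserves continuity. Since $\sum_ir_i=1$, the second coordinate of the chain is a martingale.

Consider any possible trajectory $(a_j,q_j)$, and write $\beta_j=\beta(a_j,q_j)$. Since $1/4\le a_{j+1}/a_j\le1/2$, the sequence $(a_j)$ meets the support of each $\zeta_k$ at most six times. It meets $[4^{-k-1},4^{-k}]$ whenever $a_0\ge4^{-k}$.

Suppose now that $a_0\le\bar a$ and $q_0=1$. In case 2,

$$\sum_j\sqrt{a_j}\le4\sqrt{\bar a},\qquad\sum_j\beta_j^2\le\bar a+9\sum_{k:\,4^{-k-2}<\bar a}\eta_k^2,$$

and both bounds tend to $0$ with $\bar a$. Moreover, $|q_{j+1}/q_j-1|\le\beta_j/29$, and $\beta_j=\sqrt{a_j}/2$ when $|q_j-1|\ge2\rho$. So each single step is small, and the steps taken from outside $(1-2\rho,1+2\rho)$ have a small total effect. For small $\bar a$, it follows that

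$$|q_j-1|\le3\rho\quad\text{along every such trajectory.}\tag{11}$$

In particular, $|q_{j+1}-q_j|\le\beta_j$. By Kolmogorov's maximal inequality for martingales, $\mathbb P(\sup_j|q_j-1|>\rho)\le\rho^{-2}\,\mathbb E\sum_j\beta_j^2$. Hence, for small $\bar a$,

$$\mathbb P(\chi(q_j)=1\text{ for all }j)\ge1/2.\tag{12}$$

In case 1, (12) is trivial.

*Step 2: preliminary rounds.* The sum $\sum_v\alpha_v$ over the corners of $f$ is continuous, periodic, and positive. It thus lies strictly between two constants $0<W_0<W_1$. Fix $\bar a\le10^{-4}$ so small that Step 1 applies and

$$16\cdot332\,\bar a\,W_1\le\delta\,W_0^2.\tag{13}$$

A split with $\beta\equiv0$ divides the angle into three equal parts, and it changes $f$, $\partial_\ell f$, and $\sum_v\alpha_v$ by $O(\varepsilon)$. We perform rounds of this kind until all angles are at most $\bar a$. We take each $\varepsilon$ so small that $E$ is avoided, $f$ and $\partial_\ell f$ change by less than $\delta/4$ in total, and $\sum_v\alpha_v$ stays between $W_0$ and $W_1$. Call the resulting corners *roots*.

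Choose a finite set $F$ of indices $k$ such that each $4^{-k}$ is below the minimum of all root angles, and

$$S:=\sum_{k\in F}\eta_k\omega_k\ge\frac{512}{\delta W_0}.$$

Define

$$b(a,q)=\frac{\chi(q)}S\sum_{k\in F}\eta_k\omega_k\zeta_k(a),\qquad B_0=0,\qquad B_{j+1}=b+PB_j.$$

The function $B_j$ is the expected sum of $b$ over the first $j$ states of the chain. It is continuous, and $0\le B_j\le6$ by Step 1. Fix $n$ with $2^{1-n}<4^{-k-1}$ for all $k\in F$. By Step 1 and (12),

$$B_n(a_v(\ell),1)\ge1/2\qquad\text{for each root }v\text{ and each }\ell.\tag{14}$$

*Step 3: oscillating rounds.* Give each root the function $q_v\equiv1$, and perform $n$ rounds. A corner $v$ is split with the function $\ell\mapsto\beta(a_v(\ell),q_v(\ell))$, and its children receive $q_{vi}=q_v/w_i$. Since $\beta\ge\sqrt{a_v}/2\ge40a_v$, Lemma 4 applies.

We choose the numbers $\varepsilon$ one at a time. Each is so small that point 1 of Lemma 4 holds and that $[v-\varepsilon,v+\varepsilon]$ avoids $E$ and all earlier intervals $J_{v'}$. This is possible because these compact sets contain no corner. We also require that the sum of all the $\varepsilon$ be less than $\delta/2$. Let $\tilde f$ be the result, and let $\tilde E$ be the union of $E$ and all the $J_v$. Then point 1 of the statement holds. Steps 4 and 5 each impose one more smallness condition on the $\varepsilon$.

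*Step 4: proof of point 2.* For a function $B$ on the state space, write $\langle B\rangle_v=[a_vB(a_v,q_v)]_v$. If $\zeta_k(a)\neq0$, then $\psi(a/112)/a^2\ge\omega_k/16$. Therefore

$$\frac{\beta(a,q)}{4a}\,\psi\left(\frac a{112}\right)\ge\frac S{128}\,a\,b(a,q).$$

The intervals $J_v$ are disjoint, and later splits do not touch them. By point 1 of Lemma 4,

$$\Psi(\tilde f,\tilde E,\cdot)\ge\frac S{128}\sum_v\langle b\rangle_v,\tag{15}$$

where the sum is over all corners split in Step 3.

The roots have generation $0$. For $v$ of generation $j<n$, put

$$D_v=\sum_i\langle B_{n-j-1}\rangle_{vi}-\langle PB_{n-j-1}\rangle_v.$$

The recursion for $B_j$ gives a telescoping sum. Together with (14), it yields

$$\sum_v\langle b\rangle_v=\sum_{\text{roots }v}\langle B_n\rangle_v+\sum_vD_v\ge\frac{W_0}2+\sum_vD_v.\tag{16}$$

Since $\alpha_{vi}\le\alpha_v/2$, we have $|D_v|\le9\alpha_v$ and $\sum_i\alpha_{vi}^2\le\frac34\alpha_v^2$. The latter inequality gives $\sum_v\alpha_v^2\le4\bar aW_1$.

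Apply point 2 of Lemma 4 to $\Phi=a_vr_iB_{n-j-1}(a_vr_i,q_v/w_i)$ and sum over $i$. It follows that $D_v\to0$ weakly as the $\varepsilon$ used at $v$ tends to $0$. The sum $D$ of all earlier $D_{v'}$ is already fixed when this $\varepsilon$ is chosen, so we can require that $|\int_0^1D_vD\,ds|\le\int_0^1\alpha_v^2\,ds$. Then

$$\int_0^1\Big(\sum_vD_v\Big)^2ds\le83\int_0^1\sum_v\alpha_v^2\,ds\le332\,\bar aW_1.$$

By (13) and Chebyshev's inequality, $|\sum_vD_v|\le W_0/4$ outside a set of measure at most $\delta$. Outside this set, (15) and (16) give $\Psi(\tilde f,\tilde E,s)\ge SW_0/512\ge1/\delta$.

*Step 5: proof of point 3.* Let $v'$ be a corner of $\tilde f$ that descends from the root $v$. The number $n$ is fixed and all the factors $w_i$ are at most $31/30$. By (9), taking the successive $\varepsilon$ small enough makes $m_{v'}$ uniformly as close as we wish to $m_v/q_{v'}$. It also makes $\partial_\ell f(v',\cdot)$ as close as we wish to $\partial_\ell f(v,\cdot)$, which is within $\delta/4$ of $m_v$.

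For each $\ell$, the states along the line of descent form a possible trajectory of the chain. By (11), $|m_v/q_{v'}-m_v|\le6\rho\,m_v<\delta/2$. Hence $|\partial_\ell\tilde f-\partial_\ell f|\le\delta$ at every corner of $\tilde f$. The positions of these corners include those of the corners of $f$, so the inequality holds everywhere by affine interpolation. ■

**Proof of Theorem 3.** Start from $f_0(y,\ell)=\ell+\max\{-3y,-2y\}$ and $E_0=\emptyset$. For $n\ge1$, obtain $(f_n,E_n)$ from $(f_{n-1},E_{n-1})$ by Lemma 5, with

$$\delta_n=2^{-n-2}\min_{j<n}d_j,\qquad d_j=\inf_{y,\ell}\left\{f_j(y,\ell+2^{-j})-f_j(y,\ell)\right\}>0.$$

Since $d_0=1$, we have $\sum\delta_n\le1/4$, and $f_n$ converges uniformly to a continuous $f$. The limit is convex in $y$, with slopes in $[-3,-2]$, and satisfies $f(y,\ell+1)=f(y,\ell)+1$. It is nondecreasing in $\ell$. It is in fact strictly increasing, because $|f-f_j|\le d_j/4$ for all $j$.

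After $j$ rounds in total, all angles are at most $2^{-j}$, and the next round changes one-sided slopes by at most $2^{-j}$. The slopes thus converge uniformly, and their jumps vanish in the limit. Hence $f(\cdot,\ell)$ is $C^1$. By convexity in $y$ and continuity of $f$, the derivative $\partial_yf$ is jointly continuous.

Define $g$ by

$$f(x_1,g(x))=x_2-x_1.$$

This function is continuous and strictly increasing in each variable. Its upper level sets are the epigraphs of the convex functions $y\mapsto y+f(y,\ell)$, so it is admissible. With $\sigma=\partial_yf(x_1,g(x))$, its unique local prior at $x$ is

$$\left(1+\frac1\sigma,\,-\frac1\sigma\right).$$

The priors associated with $\sigma,\sigma'\in[-3,-2]$ are at distance at least $\frac{\sqrt2}9|\sigma-\sigma'|\ge\frac17|\sigma-\sigma'|$. Along $x+\mathbb Re$, the difference $s=x_2-x_1$ is constant. Since $f=f_n$ on $E_n\times\mathbb R$,

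$$V_\psi(x,T_x)\ge\Psi(f_n,E_n,x_2-x_1)\qquad\forall n.$$

By Lemma 5, the Borel-Cantelli lemma, and periodicity in $s$, for almost every $x$ the right side is at least $1/\delta_n$ for all large $n$. Thus $V_\psi(x,T_x)=\infty$ almost everywhere, which proves point 1.

In case 2, the continuous functions $\partial_\ell f_n$ also converge uniformly, and their limit lies in $[3/4,5/4]$. Hence $f$ is $C^1$. By the implicit function theorem, so is $g$, and both components of

$$\nabla g=\frac{(-1-\partial_yf,\ 1)}{\partial_\ell f}$$

are strictly positive. This proves point 2. ■
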